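# Provably Correct Controller Synthesis of Switched Linear Stochastic Systems under Noise-Dependent Switching: Asymptotically Optimal Margins for Metric Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controller synthesis for switched linear systems with additive Brownian noise and bounded-time *metric temporal logic* (MTL) specifications over affine predicates. The switching may react to the past noise, so the state need not be Gaussian. We first bound the divergence from the nominal trajectory using a matrix propagated along the realized switching. A causal form of the Gaussian isoperimetric inequality transfers this bound to any smaller risk. We then derive explicit predicate margins such that nominal satisfaction for every admissible schedule implies satisfaction with probability at least $1-\epsilon$. Neither stability nor a common Lyapunov function is needed. For a fixed system and horizon, the margins exceed a necessary lower bound by an amount that vanishes as $\epsilon\to0$. For systems that are uniformly exponentially stable under arbitrary switching, we also determine the least constant margin over long horizons up to a vanishing error.

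## I. INTRODUCTION

A *switched stochastic system* moves among finitely many noisy modes as discrete events occur. These events are often caused by the noise itself. For example, a protection relay trips because the grid frequency has drifted. A guarantee for such a system should allow the switching to depend on the disturbance.

Xu and Zhang [1, Theorem 1] reduce MTL synthesis for switched linear stochastic systems to a deterministic problem with tightened predicates. They assume one prescribed schedule, a conjunction of "always" formulas, and nested Lyapunov ellipsoids at the transitions. Their margin contains the factor $\sqrt{T/\epsilon}$, where $T$ is the horizon and $\epsilon$ is the risk. Their statement also needs a correction (Remark 2).

In this paper, we prove such a reduction for all bounded-time MTL formulas over affine predicates and all non-anticipative switching with finitely many transitions, with no nesting condition (Theorem 1). We also show that the margins are essentially the smallest possible. Let $z$ be the $(1-\epsilon)$-quantile of the standard normal law. Let $\sigma(t)$ be the standard deviation that a predicate would have if the realized schedule had been fixed in advance.

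- A noise margin of $z\sigma(t)$ is necessary, and for a fixed system and horizon $z\sigma(t)+O(\ln z/z)$ is sufficient (Theorem 2).
- For every $\epsilon\le1/2$, the least constant margin is within a factor of two of its value at risk $1/2$ plus $z\sup\sigma$ (Theorem 2).
- Under uniform exponential stability for arbitrary switching, the least constant margin is $(\sup\sigma)\sqrt{2\ln(T/\epsilon)}+o(1)$ as $T/\epsilon\to\infty$, provided $\epsilon\le1/2$ and $T$ is at least a suitable multiple of $\ln\ln(T/\epsilon)$ (Theorem 3).

We examine three scenarios analytically. In the first, contraction tubes with a metric fixed in advance grow exponentially in $T$, while our margin grows like $\sqrt{\ln T}$. The other two show that our correction terms cannot be removed.

## II. RELATED WORKS

The bound in [1] rests on stochastic bisimulation functions [2]. The strongest successors that we know are the probabilistic tubes of Liu, Jafarpour and Chen [3], their extension to time-varying contraction metrics [4], and their use for tightening general temporal logic formulas [5]. These cover nonlinear systems and have $\sqrt{\ln(1/\epsilon)}$ dependence on the risk. Their metric is deterministic, and their tightness refers to a class of systems. Our matrix depends on the realized switching, and our lower bound holds for each system. Barrier certificates for switched stochastic systems appear in [6]. Certificates with memory of the switching are developed in discrete time in [7].

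For a prescribed schedule the state is Gaussian, and sharp concentration follows from the isoperimetric inequality of Borell and Sudakov–Tsirelson [8]. Our contribution is to obtain this sharpness when the schedule depends on the noise.

Several ideas are borrowed. The case $\mu=0$ of Proposition 1 is a form of the self-normalized martingale inequality [9], [10]. Time-uniform bounds with discounting are studied for least squares in [11]. Martingale proofs of isoperimetry are known [12], and the transformation and discount factor in Lemma 1 also occur in van Handel's game [13]. Adapted shifts with bounded *expected* energy underlie transport inequalities [14], [15], whereas we need an almost sure bound. Scenario III uses a change of measure from sequential analysis [16].

## III. PRELIMINARIES

### A. Switched Stochastic Control Systems

Let $\mathcal Q$ be a finite set of modes and $w$ a standard $m$-dimensional Brownian motion on $[0,T]$. We realize $w$ on the space $\Omega$ of continuous paths starting at zero, with Wiener measure $\mathbb P$. The system and its nominal version have states in $\mathbb R^n$ and dynamics

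$$dx=(A_qx+B_qu)dt+\Sigma_q\,dw,\qquad dx^*=(A_qx^*+B_qu)dt.\tag{1}$$

**Definition 1 (Schedule and Policy).** A *schedule* is a right-continuous map $q:[0,T]\to\mathcal Q$ with finitely many jumps. We fix a nonempty measurable set $\mathcal S$ of admissible schedules. A *policy* is a process with paths in $\mathcal S$ that is adapted to the augmented filtration of $w$.

The set $\mathcal S$ can encode a transition graph, dwell times or timing windows. In [1] it has one element. State-triggered switching defines a policy whenever the closed loop has a strong solution with schedule in $\mathcal S$. Additional randomness independent of $w$ is covered by conditioning on it.

**Definition 2 (Controller).** A *controller* assigns measurably to each $q\in\mathcal S$ a bounded input $u(\cdot;q)$ such that $u(t;q)$ depends only on $q|_{[0,t]}$.

Both systems in (1) use the same $q$ and $u$. The nominal system starts at $x_0^*$. The stochastic system starts at a point $\tilde x_0$ of

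$$\mathcal B=\{x:(x-x_0^*)^\top M(x-x_0^*)\le r\},\qquad M\succ0.$$

Let $\Psi(t,s)$ be the transition matrix of $A_{q(\cdot)}$. Then

$$x(t)-x^*(t)=\Psi(t,0)(\tilde x_0-x_0^*)+y(t),\tag{2}$$

$$dy=A_qy\,dt+\Sigma_q\,dw,\qquad y(0)=0.\tag{3}$$

The integral $\int\Sigma_q\,dw$ is a finite sum of increments. Hence $y(t)=y(t;q,w)$ is defined pathwise, and it is linear in $w$ for fixed $q$.

### B. Metric Temporal Logic (MTL)

The atomic predicates are

$$\pi_j:\quad a_j^\top x+c_j^\top u\le b_j,\qquad\|a_j\|=1,\quad j=1,\dots,K,$$

and strict inequalities are also allowed. We write formulas in negation normal form, with negated atoms included in the list. They are thus built from atoms using $\wedge$, $\vee$, the until operator $\mathcal U_{\mathcal I}$ and its dual. This includes $\Diamond_{\mathcal I}$ and $\Box_{\mathcal I}$.

Formulas have horizon at most $T$ and are evaluated at time zero in the Boolean semantics. Boolean satisfaction implies a nonnegative robustness degree [17], which is the notion used in [1].

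For each schedule, define

$$W(t)=\int_0^t\Psi(t,s)\Sigma_{q(s)}\Sigma_{q(s)}^\top\Psi(t,s)^\top ds,$$

$$\sigma_j(t;q)=\sqrt{a_j^\top W(t)a_j},\qquad \rho_j(t;q)=\sqrt r\,\|M^{-1/2}\Psi(t,0)^\top a_j\|.$$

Here $\rho_j$ is the maximum of $a_j^\top\Psi(t,0)(\tilde x_0-x_0^*)$ over $\tilde x_0\in\mathcal B$. By the Cauchy–Schwarz inequality, every $v\in L^2[0,T]$ satisfies

$$\Big|a_j^\top y\Big(t;q,\int_0^\cdot v\Big)\Big|\le\sigma_j(t;q)\,\|v\|_{L^2}.\tag{4}$$

We write $\Phi$ for the standard normal distribution function and $z_\epsilon=\Phi^{-1}(1-\epsilon)$. The Mills ratio bounds give

$$2\ln(1/\epsilon)=z_\epsilon^2+2\ln z_\epsilon+O(1)\qquad(z_\epsilon\ge2).\tag{5}$$

## IV. PATH-DEPENDENT STOCHASTIC BISIMULATION FUNCTION

### A. Bounding the Divergence

**Definition 3 (Valid Margin).** A *margin* is a family of functions $D_j(t;q)\ge0$, continuous in $t$ and measurable in $q$. It is *$\epsilon$-valid* if every policy satisfies

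$$\mathbb P\{a_j^\top y(t)\le D_j(t;q)\text{ for all }j\text{ and all }t\in[0,T]\}\ge1-\epsilon.$$

**Definition 4.** Let $\mu\ge0$. Let $P(t)=P(t;q)\succ0$ be absolutely continuous in $t$ and a measurable function of $q|_{[0,t]}$, with

$$\dot P\succeq A_qP+PA_q^\top+\Sigma_q\Sigma_q^\top+\mu P\tag{6}$$

for almost every $t$. Put

$$\beta(t)=\int_0^te^{-\mu(t-s)}\operatorname{tr}\big(\Sigma_{q(s)}^\top P(s)^{-1}\Sigma_{q(s)}\big)ds.$$

We call $\phi=\exp\big(\tfrac12(y^\top P^{-1}y-\beta)\big)$ a *path-dependent stochastic bisimulation function*.

Such a function always exists, since (6) can be solved with equality from any $P(0)\succ0$.

**Proposition 1.** Under every policy, with probability at least $1-\epsilon$,

$$y(t)^\top P(t)^{-1}y(t)\le\beta(t)+2\ln\frac{1+\mu T}{\epsilon}\qquad\text{for all }t\in[0,T].\tag{7}$$

*Proof.* Let $U=y^\top P^{-1}y-\beta$ and $\zeta=\Sigma_q^\top P^{-1}y$. In Itô's formula the trace term cancels against $\dot\beta$, leaving

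$$dU=\big[y^\top P^{-1}(A_qP+PA_q^\top-\dot P)P^{-1}y+\mu\beta\big]dt+2\zeta^\top dw.$$

By (6), the drift is at most $-\mu U-\|\zeta\|^2$. The drift of $\phi=e^{U/2}$ is therefore at most

$$\tfrac12\phi\,(-\mu U-\|\zeta\|^2)+\tfrac12\phi\|\zeta\|^2=-\mu\phi\ln\phi\le\mu.$$

So $\phi+\mu(T-t)$ is a nonnegative local supermartingale, hence a supermartingale, with initial value $1+\mu T$. By the maximal inequality, $\phi$ exceeds $(1+\mu T)/\epsilon$ with probability at most $\epsilon$. ∎

The proof applies from any starting time, and with any bounded progressively measurable coefficients in (3).

**Remark 1.** Two choices of $P$ relate (7) to earlier bounds.

(i) Suppose $A_q^\top M+MA_q+2\mu M\preceq0$ in every mode, with $\mu>0$, and let $\alpha=\max_q\operatorname{tr}(\Sigma_q^\top M\Sigma_q)>0$. Then $P=(\alpha/\mu)M^{-1}$ satisfies (6), and $\beta\le1$. The level $\alpha T/\epsilon$ for $y^\top My$ used in [1] is replaced by
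$$\frac\alpha\mu\Big(1+2\ln\frac{1+\mu T}\epsilon\Big).$$

(ii) For a nonlinear system, the divergence obeys (3) with an average of Jacobians in place of $A_q$. Suppose all Jacobians $A$ satisfy $\dot M_t+A^\top M_t+M_tA\preceq2\dot\psi_tM_t$ with $\psi_0=0$, and the diffusion satisfies $\Sigma\Sigma^\top\preceq\omega_t^2M_t^{-1}$. Put $\Gamma_t=\int_0^t\omega_s^2e^{-2\psi_s}ds$. For $p>0$, the matrix $P=e^{2\psi_t}(p+\Gamma_t)M_t^{-1}$ satisfies (6) with $\mu=0$, and (7) gives

$$y^\top M_ty\le e^{2\psi_t}(p+\Gamma_t)\big(n\ln(1+\Gamma_t/p)+2\ln(1/\epsilon)\big).$$

Enlarging $\Gamma_t$ to $\Gamma_T$ recovers the tube of [4, Theorem 2], with tuning parameter $\sqrt{\Gamma_T/(p+\Gamma_T)}$.

### B. Changing the Risk Level

The classical isoperimetric inequality cannot be applied directly, because a small shift of the noise may change the schedule. We construct a shift that can be undone causally, so that another policy can reproduce the original schedule.

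**Lemma 1.** Let $E\subset\Omega$ be an event with $\mathbb P(E)>\Phi(\ell)$, and let $s\ge0$. There are a probability measure $\mathbb Q$ equivalent to $\mathbb P$ and a Borel bijection $\Theta(w)=w-\int_0^\cdot v(t;w)dt$ of $\Omega$ such that:

1. $\|v\|_{L^2}\le s$ almost surely;
2. $\Theta(w)$ is a Brownian motion under $\mathbb Q$;
3. $\mathbb Q(E)>\Phi(\ell+s)$;
4. $\Theta^{-1}(w)|_{[0,t]}$ is a Borel function of $w|_{[0,t]}$ for every $t$.

*Proof.* For $\delta\in(0,1/2)$, define the bounded process

$$Z_t=\Phi^{-1}\big(\delta+(1-2\delta)\,\mathbb P(E\mid\mathcal F_t)\big),$$

where $(\mathcal F_t)$ is the filtration of $w$. Martingale representation and Itô's formula give a square integrable adapted process $\gamma$ with

$$dZ=\gamma^\top dw+\tfrac12Z\|\gamma\|^2dt.$$

Set $S_t=s\exp(-\frac12\int_0^t\|\gamma\|^2)$ and $v=S\gamma$. Then $\int_0^T\|v\|^2=s^2-S_T^2\le s^2$. By the theorems of Novikov and Girsanov, $\tilde w=w-\int_0^\cdot v$ is a Brownian motion under

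$$d\mathbb Q=\exp\Big(\int_0^Tv^\top dw-\tfrac12\int_0^T\|v\|^2dt\Big)d\mathbb P.\tag{8}$$

Since $dS=-\frac12S\|\gamma\|^2dt$, we have

$$d(Z+S)=\gamma^\top d\tilde w+\tfrac12(Z+S)\|\gamma\|^2dt.$$

As $\Phi''(x)=-x\Phi'(x)$, the process $\Phi(Z+S)$ is a bounded $\mathbb Q$-martingale. Outside $E$ we have $Z_T=\Phi^{-1}(\delta)$, so

$$\Phi(Z_0+s)=\mathbb E_{\mathbb Q}\Phi(Z_T+S_T)\le\mathbb Q(E)+\Phi(\Phi^{-1}(\delta)+s).$$

As $\delta\to0$, the last term vanishes and $Z_0\to\Phi^{-1}(\mathbb P(E))>\ell$. Properties 1–3 therefore hold for small $\delta$.

To obtain invertibility, divide $[0,T]$ into $2^k$ equal cells. On each cell, replace $v$ by its mean over the preceding cell, and use zero on the first cell. Choose each mean as a Borel function of the past path.

By Jensen's inequality, the resulting process $v_k$ satisfies property 1. Moreover $\|v_k-v\|_{L^2}\to0$ almost surely and boundedly. The densities (8) for $v_k$ thus converge in probability to the density for $v$. They all have mean one, so they converge in $L^1$. Hence properties 1–3 hold for $v_k$ when $k$ is large.

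Finally, $v_k$ is determined on each cell by $w$ on the earlier cells. So $w$ is recovered uniquely from $w-\int_0^\cdot v_k$, one cell at a time. This proves bijectivity and property 4. ∎

**Proposition 2.** Let $0<\epsilon\le\epsilon_0<1$. If $D_j$ is $\epsilon_0$-valid, then $D_j+(z_\epsilon-z_{\epsilon_0})\sigma_j$ is $\epsilon$-valid.

*Proof.* Put $s=z_\epsilon-z_{\epsilon_0}$. Suppose a policy $q=G(w)$ violates $D_j+s\sigma_j$ on an event $E$ with $\mathbb P(E)>\epsilon=\Phi(-z_\epsilon)$. Lemma 1 gives $\Theta$ and $\mathbb Q$ with $\mathbb Q(E)>\Phi(-z_{\epsilon_0})=\epsilon_0$.

The map $G'=G\circ\Theta^{-1}$ is a policy. Indeed, $\Theta^{-1}$ is causal, and its law under $\mathbb P$ is $\mathbb Q$, which has the same null sets as $\mathbb P$.

For $w\in E$, let $\tilde w=\Theta(w)$ and $q=G(w)=G'(\tilde w)$. By linearity and (4), for almost every such $w$ there are $j$ and $t$ with

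$$a_j^\top y(t;q,\tilde w)\ge a_j^\top y(t;q,w)-s\sigma_j(t;q)>D_j(t;q).$$

Under $\mathbb Q$, the path $\tilde w$ is a Brownian motion. So $G'$ violates $D_j$ with probability at least $\mathbb Q(E)>\epsilon_0$, a contradiction. ∎

### C. A Prescribed Schedule

In the setting of [1], a routine Gaussian argument also gives a margin with no dimension factor. We record it for comparison.

**Proposition 3.** Let $\mathcal S=\{q\}$, let $h=T/N$ for an integer $N\ge1$, and put

$$\omega_j=h\sup_t\|W(t)^{1/2}A_{q(t)}^\top a_j\|+\sqrt h\,\sup_t\|\Sigma_{q(t)}^\top a_j\|.$$

Then $(\sigma_j+2\omega_j)\chi$ is $\epsilon$-valid, where $\chi=\sqrt{2\ln(4KN/\epsilon)}$.

*Proof.* On a grid cell $[t_k,t_k+h]$,

$$a_j^\top y(t)\le a_j^\top y(t_k)+\int_{t_k}^{t_k+h}|a_j^\top A_qy|\,ds+\sup_{t'\in[t_k,t_k+h]}\int_{t_k}^{t'}a_j^\top\Sigma_q\,dw.$$

Compare the three terms with $\chi$ times $\sigma_j(t_k)$ and the two summands of $\omega_j$, respectively. They exceed these values with probabilities at most $e^{-\chi^2/2}$, $2e^{-\chi^2/2}$ and $e^{-\chi^2/2}$. The second estimate uses Jensen's inequality in time followed by Chernoff's bound. The third is the exponential martingale inequality. The triangle inequality in $L^2(\mathbb P)$ gives $\sigma_j(t_k)\le\sigma_j(t)+\omega_j$. A union bound over $j$ and $k$ finishes the proof. ∎

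## V. STOCHASTIC CONTROLLER SYNTHESIS

Given a margin $D$, the *modified formula* $\varphi_D$ is obtained from $\varphi$ by replacing each $b_j$ with $b_j-\rho_j(t;q)-D_j(t;q)$.

**Theorem 1.** Let $0<\epsilon\le\epsilon_0<1$, and let $\mu$, $P$, $\beta$ be as in Definition 4. Then

$$D_j=\sqrt{\Big(\beta(t)+2\ln\frac{1+\mu T}{\epsilon_0}\Big)a_j^\top P(t)a_j}\;+\;(z_\epsilon-z_{\epsilon_0})\,\sigma_j(t;q)\tag{9}$$

is $\epsilon$-valid. Let $D$ be this or any other $\epsilon$-valid margin, and let $\varphi$ be any formula of Section III-B. Suppose a controller makes the nominal trajectory satisfy $\varphi_D$ for every $q\in\mathcal S$. Then, for every policy and every $\tilde x_0\in\mathcal B$, the stochastic trajectory satisfies $\varphi$ on an event of probability at least $1-\epsilon$.

*Proof.* See Appendix. ∎

To measure conservatism, let $D^*(\epsilon)$ be the least constant that is an $\epsilon$-valid margin. The infimum is attained because distribution functions are right-continuous. Let

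$$g=\sup\{\sigma_j(t;q):j\le K,\ t\le T,\ q\in\mathcal S\}.$$

This is the energy-to-peak gain of the deterministic switched system from the noise channel to the predicates.

**Theorem 2.** Fix the system, the predicates, $T$ and $\mathcal S$. Let $\epsilon\le1/2$ and $z=z_\epsilon$.

(a) Every $\epsilon$-valid margin satisfies $D_j(t;q)\ge z\sigma_j(t;q)$ for all $j$, $t$ and $q\in\mathcal S$. If $\varphi=\bigwedge_j\Box_{\mathcal I_j}\pi_j$ with non-strict atoms, then every controller that achieves the conclusion of Theorem 1 makes the nominal trajectory satisfy $\varphi_{z\sigma}$ for all $q\in\mathcal S$.

(b) There is a constant $C$, independent of $\epsilon$, such that for $z\ge2$ each of

$$z\sigma_j+C\,\frac{\ln z}{z}\qquad\text{and}\qquad\sqrt{\sigma_j^2\big(z^2+2(n+1)\ln z\big)+C}\tag{10}$$

dominates a margin of the form (9), and hence is $\epsilon$-valid. For every $n\ge2$, there is a system for which no smaller coefficient can replace $n+1$.

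(c) The least constant margin satisfies

$$\max\{D^*(\tfrac12),\,gz\}\le D^*(\epsilon)\le D^*(\tfrac12)+gz.$$

Moreover, $D^*(\epsilon)-gz_\epsilon$ tends monotonically to zero as $\epsilon\downarrow0$.

*Proof.* See Appendix. ∎

For conjunctions of "always" formulas, the necessary and the sufficient conditions on a controller thus differ by $O(\ln z/z)$ in the predicate thresholds. The constant $C$ can be large and depends on $T$. Stability removes the latter dependence.

**Theorem 3.** Suppose all schedules are admissible on every horizon, and $\|\Psi(t,s)\|\le\kappa e^{-\lambda(t-s)}$ for all schedules and all $t\ge s$, with $\lambda>0$. Assume $g_\infty=\sup_Tg>0$, and write $\Lambda=\ln(T/\epsilon)$. There are $C$ and $\Lambda_0$, independent of $T$ and $\epsilon$, with the following property. If $\epsilon\le1/2$, $\Lambda\ge\Lambda_0$ and $T\ge\lambda^{-1}\ln\Lambda$, then

$$\sigma_j(t;q)\sqrt{2\Lambda}+C\frac{\ln\Lambda}{\sqrt\Lambda}$$

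is $\epsilon$-valid, and

$$\big|D^*(\epsilon)-g_\infty\sqrt{2\Lambda}\big|\le C\frac{\ln\Lambda}{\sqrt\Lambda}.$$

*Proof.* See Appendix. ∎

For a cost $J$, the synthesis problem becomes

$$\min_u J(u)\quad\text{subject to}\quad x^*(\cdot;q,u)\models\varphi_D\ \text{ for all }q\in\mathcal S.\tag{11}$$

Policies no longer appear in (11). The margins do not depend on $u$, and (9) can be computed by integrating linear differential equations. For one schedule, (11) is the type of program solved in [1], with different thresholds. For infinite $\mathcal S$, it is a robust deterministic problem, whose complexity we do not address.

**Remark 2.** In [1, Theorem 1] the whole margin is multiplied by $e^{-\mu t/2}$. This is not valid for the noise term, because the factor $e^{\mu t}$ is missing from the Itô correction in [1, Eq. (8)].

For example, take $dx=-x\,dt+dw$, $\tilde x_0=x_0^*=0$, $M=\mu=r=1$, $T=20$ and $\epsilon=0.05$. The margin of [1] is $21e^{-t/2}$, so it certifies $\Box_{[19,20]}(x<0.002)$. But $x(20)$ is a centered Gaussian variable with variance close to $1/2$, and the formula holds with probability below $0.51$. Our proofs do not use that theorem.

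## VI. CASE STUDY

In the following scenarios, all schedules are admissible.

### A. Scenario I: Metrics Fixed in Advance

Let $\Sigma_1=\Sigma_2=I$, let the $a_j$ be the four signed coordinate vectors, and set

$$A_1=\begin{bmatrix}-1.1&1\\0&-0.1\end{bmatrix},\qquad A_2=\begin{bmatrix}-0.1&0\\-1&-1.1\end{bmatrix}.$$

Both matrices have $\ell_\infty$ logarithmic norm $-0.1$. Hence $\|\Psi(t,s)\|_\infty\le e^{-0.1(t-s)}$ and $g_\infty^2\le5$. For fixed $\epsilon\le1/2$, Theorem 3 gives the valid margin $\sqrt{10\ln(T/\epsilon)}+o(1)$ as $T\to\infty$.

Now let a deterministic $P(t)\succeq0$ satisfy (6) for both modes. Let $R$ be the rotation by $\pi/2$, so that $A_2=RA_1R^\top$ and $P+R^\top PR=(\operatorname{tr}P)I$. Let $f$ be a unit eigenvector of $A_1+A_1^\top$ for the eigenvalue $\theta=\sqrt2-1.2>0.21$. Testing (6) on $f$ in mode 1 and on $Rf$ in mode 2 gives

$$\operatorname{tr}\dot P\ge2f^\top A_1(P+R^\top PR)f+2=\theta\operatorname{tr}P+2.$$

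Thus $\operatorname{tr}P(t)\ge2(e^{\theta t}-1)/\theta$.

A tube from [4] whose metric is valid for both modes contains the ellipsoid with shape matrix $e^{2\psi_t}\Gamma_tM_t^{-1}$. By Remark 1(ii) with $p=0$, this matrix is such a $P$. The tube therefore has exponentially growing width, for every choice of time-varying metric.

### B. Scenario II: The Term $\beta$ Is Needed

Keep the same predicates and let $m=1$. For $k=1,\dots,N$, put

$$f_k=(\cos(\pi k/N),\ \sin(\pi k/N))^\top,\qquad A_k=-\tfrac12f_kf_k^\top,\qquad\Sigma_k=f_k.$$

The matrix $P=I$ satisfies (6) with equality for $\mu=0$, so $W\preceq I$. For any prescribed schedule and $T\ge1$, Proposition 3 gives a margin of order $\sqrt{\ln(2T/\epsilon)}$, uniformly in $N$. For policies, Proposition 1 gives $\|y(t)\|^2\le t+2\ln(1/\epsilon)$.

Consider the policy that selects, at each multiple of $h$, the mode minimizing $|f_k^\top y|$. Put $\xi=f_q^\top y$. Then

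$$d\|y\|^2=(1-\xi^2)dt+2\xi\,dw,$$

so $\mathbb E\|y(t)\|^2\le T$. At the start of each step, $|\xi|\le\frac{\pi}{2N}\|y\|$. Within a step, $d\xi=-\frac12\xi\,dt+dw$. Therefore $\mathbb E\xi^2\le(\pi/2N)^2T+h$, and $\|y(T)\|^2\to T$ in $L^1$ as $N\to\infty$ and $h\to0$.

The term $\beta(T)=T$ is thus attained in the limit, and $\liminf_{N\to\infty}D^*(\epsilon)\ge\sqrt{T/2}$. Margins that are valid for each prescribed schedule can fail under a policy with probability close to one.

### C. Scenario III: The Coefficient $n+1$

Let $n\ge2$ and $T=n+1$, and use one predicate, directed along the first coordinate axis. Mode 1 has $A_1=0$ and $\Sigma_1=I$. Mode $i\in\{2,\dots,n\}$ is noise-free and rotates the $(1,i)$ coordinate plane at angular speed $2\pi$.

For $h>0$, let $\tau=\inf\{t\ge1:\|w(t)\|\ge h\sqrt t\}$. The policy stays in mode 1 unless $\tau\le2$. In that case, starting at time $\tau$, it uses modes $2,\dots,n$ for at most one time unit each to rotate $y$ onto the positive first axis. At the end of the rotations,

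$$a_1^\top y\ge h\sigma_1,\qquad\sigma_1=\sqrt\tau\ge1.\tag{12}$$

To estimate $\mathbb P\{\tau\le2\}$, let $\mathbb Q$ be the law of a Brownian motion with an independent drift $h\xi$, where $\xi\sim N(0,I)$. Its density on $\mathcal F_t$ is

$$\mathcal L_t=(1+h^2t)^{-n/2}\exp\frac{h^2\|w(t)\|^2}{2(1+h^2t)}.$$

On $\{1<\tau\le2\}$ we have $\|w(\tau)\|^2=h^2\tau$, so $\mathcal L_\tau\le h^{-n}e^{h^2/2}$. Optional stopping yields

$$\mathbb P\{\tau\le2\}\ge h^ne^{-h^2/2}\,\mathbb Q\{\|w(1)\|<h,\ \|w(2)\|\ge h\sqrt2\}.\tag{13}$$

As $h\to\infty$, the last factor tends to the probability that $2^{-1/2}<\|\xi\|<1$, which is positive. The Appendix deduces from (12) and (13) that $n+1$ is sharp.

## VII. CONCLUSIONS

We reduced bounded-time MTL synthesis for switched linear stochastic systems under noise-dependent switching to a deterministic problem with explicit margins. For a fixed system and horizon, these margins are optimal up to an error that vanishes with the risk. The necessity result for controllers covers conjunctions of "always" formulas and inputs that depend only on the switching history. Extending it to disjunctions, and optimizing state feedback together with the margins, are left open.

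## APPENDIX

**Proof of Theorem 1.** We have $a_j^\top y\le\sqrt{a_j^\top Pa_j}\sqrt{y^\top P^{-1}y}$. By Proposition 1, the first term of (9) is $\epsilon_0$-valid. By Proposition 2, the sum is $\epsilon$-valid.

Now fix an $\epsilon$-valid margin and a policy. On the event of Definition 3, equation (2) gives

$$a_j^\top x(t)\le a_j^\top x^*(t)+\rho_j(t;q)+D_j(t;q)\qquad\text{for all }j,t.$$

So whenever a modified atom holds for $x^*$, the original atom holds for $x$ at the same time. All connectives in negation normal form are monotone. By structural induction, the same implication holds for every subformula. The realized schedule lies in $\mathcal S$, so $x^*$ satisfies $\varphi_D$ and hence $x$ satisfies $\varphi$. ∎

**Proof of Theorem 2.** Below, the value of $C$ may change from line to line.

(a) A fixed $q\in\mathcal S$ is a policy, under which $a_j^\top y(t)\sim N(0,\sigma_j^2)$. Thus $\mathbb P\{a_j^\top y(t)\le d\}\ge1-\epsilon$ forces $d\ge z\sigma_j$. Taking $d=D_j(t;q)$ proves the first claim.

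For the second claim, fix $t\in\mathcal I_j$ and choose $\tilde x_0\in\mathcal B$ attaining $\rho_j(t;q)$. Then take

$$d=b_j-\rho_j(t;q)-a_j^\top x^*(t)-c_j^\top u(t).$$

(b) Let $L\ge1$ bound all $\|A_q\|$ and $\|\Sigma_q\|$. For $\eta>0$, put

$$H(t)=\int_0^t\Psi(0,s)\Sigma_{q(s)}\Sigma_{q(s)}^\top\Psi(0,s)^\top ds,$$

$$P=\Psi(t,0)(\eta I+H)\Psi(t,0)^\top=W+\eta\Psi(t,0)\Psi(t,0)^\top.$$

This solves (6) with equality for $\mu=0$. Also $\dot\beta=\operatorname{tr}((\eta I+H)^{-1}\dot H)$, so $\beta=\ln\det(I+H/\eta)$. Since $\|H\|\le TL^2e^{2LT}$, the margin (9) with $\epsilon_0=\epsilon$ satisfies

$$D_j^2\le\big(\sigma_j^2+\eta\|\Psi(t,0)\|^2\big)\Big(2\ln\frac1\epsilon+n\ln\Big(1+\frac{TL^2e^{2LT}}\eta\Big)\Big).\tag{14}$$

Both $\sigma_j$ and $\|\Psi(t,0)\|$ are bounded uniformly in $t$ and $q$. With $\eta=z^{-4}$, equations (5) and (14) give

$$D_j\le(\sigma_j+Cz^{-2})\sqrt{z^2+C\ln z}\le z\sigma_j+C\frac{\ln z}z.$$

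With $\eta=z^{-2}$, they give

$$D_j^2\le(\sigma_j^2+Cz^{-2})\big(z^2+2(n+1)\ln z+C\big)\le\sigma_j^2\big(z^2+2(n+1)\ln z\big)+C.$$

This proves both bounds in (10).

For sharpness, replace $n+1$ in (10) by some $\nu<n+1$ and fix any $C\ge0$. Use Scenario III with $h^2=z^2+2\nu\ln z+C+1$. By (12), the margin is violated whenever $\tau\le2$. By (13) and (5), for large $z$ this event has probability at least

$$c\,z^{n-\nu}e^{-z^2/2}\ge c'z^{n+1-\nu}\epsilon,$$

where $c,c'>0$ do not depend on $z$. This exceeds $\epsilon$ when $z$ is large.

(c) An $\epsilon$-valid margin is $1/2$-valid. Together with (a), this gives the lower bound. For $\epsilon\le\epsilon_0$, Proposition 2 and $\sigma_j\le g$ give

$$D^*(\epsilon)\le D^*(\epsilon_0)+g(z_\epsilon-z_{\epsilon_0}).$$

This proves monotonicity, and $\epsilon_0=1/2$ gives the upper bound. The limit follows from (a) and (b). ∎

**Proof of Theorem 3.** Here constants depend only on $n$, $L$, $\kappa$, $\lambda$ and $g_\infty$. Note that $g_\infty\le\kappa L/\sqrt{2\lambda}$. Set $\tau=\lambda^{-1}\ln\Lambda$, and take $\Lambda_0$ large enough that $T\ge\tau\ge1$.

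*Step 1: the distant past.* Take $\mu=\lambda$ and

$$P(t)=e^{\lambda t}\Psi(t,0)\Psi(t,0)^\top+\int_0^te^{\lambda(t-s)}\Psi(t,s)\big(\Sigma_{q(s)}\Sigma_{q(s)}^\top+I\big)\Psi(t,s)^\top ds.$$

This satisfies (6). The singular values of $\Psi(t,s)$ lie between $e^{-L(t-s)}$ and $\kappa e^{-\lambda(t-s)}$. Hence $C^{-1}I\preceq P\preceq CI$ and $\beta\le C$.

By Proposition 1, each policy has an event $E_0$ of probability at least $1-\epsilon/2$ on which $\sup_t\|y(t)\|\le C\sqrt\Lambda$. Since $e^{-\lambda\tau}=1/\Lambda$, on $E_0$ we have

$$\|\Psi(t,s)y(s)\|\le C/\sqrt\Lambda\qquad\text{whenever }t-s\ge\tau.\tag{15}$$

*Step 2: the upper bound.* For each integer $0\le k<T$, put $s_k=\max\{0,k-\tau\}$ and

$$y_k(t)=y(t)-\Psi(t,s_k)y(s_k),\qquad s_k\le t\le\min\{k+1,T\}.$$

This process solves (3) from zero at time $s_k$, and its Gramian is at most $W(t)$. Apply the argument leading to (14) on this interval, whose length is at most $\tau+1$. Use $\eta=\Lambda^{-2}$ and risk $\epsilon/(2\lceil T\rceil)$. Outside an event of at most that probability, for all $j$ and all $t$ in the interval,

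$$a_j^\top y_k(t)\le(\sigma_j+\kappa/\Lambda)\sqrt{2\Lambda+C\ln\Lambda}\le\sigma_j\sqrt{2\Lambda}+C\frac{\ln\Lambda}{\sqrt\Lambda}.$$

For $t\ge k$, the difference $y(t)-y_k(t)$ vanishes if $s_k=0$. Otherwise it obeys (15) on $E_0$. A union bound over $k$ and the complement of $E_0$ proves that the stated margin is $\epsilon$-valid. As $\sigma_j\le g_\infty$, the upper bound on $D^*(\epsilon)$ follows.

*Step 3: the lower bound.* Choose $j$, a time $t$ and a schedule with $\sigma_j(t;q)^2\ge g_\infty^2-1/\Lambda$. If $t>\tau$, keep only the last $\tau$ time units. This lowers the variance by at most $Ce^{-2\lambda\tau}$. If $t<\tau$, prepend any mode, which cannot lower the variance. We obtain a schedule of length $\tau$ with terminal standard deviation $\bar\sigma\ge g_\infty-C/\Lambda>0$.

Repeat this schedule periodically, and let $N=\lfloor T/\tau\rfloor\ge T/(2\tau)$. The variables

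$$\xi_i=a_j^\top\big(y(i\tau)-\Psi(i\tau,(i-1)\tau)\,y((i-1)\tau)\big),\qquad i=1,\dots,N,$$

are independent with law $N(0,\bar\sigma^2)$.

Put $p=4\epsilon/N$. Then $\ln(1/p)\ge\Lambda-\ln(8\tau)$. For large $\Lambda_0$, equation (5) gives $z_p\ge\sqrt{2\Lambda}-C\ln\Lambda/\sqrt\Lambda$. Since $\epsilon\le1/2$,

$$\mathbb P\{\max_i\xi_i>\bar\sigma z_p\}=1-(1-p)^N\ge1-e^{-4\epsilon}>\tfrac32\epsilon.$$

Intersect this event with $E_0$ and apply (15). With probability greater than $\epsilon$,

$$\max_ia_j^\top y(i\tau)>\bar\sigma z_p-\frac C{\sqrt\Lambda}\ge g_\infty\sqrt{2\Lambda}-C\frac{\ln\Lambda}{\sqrt\Lambda}.$$

This proves the lower bound on $D^*(\epsilon)$. ∎
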